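# A Short Proof of Byzantine-resilient Social Learning in Hierarchical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mclaughlin, Ding, Erdogmus, and Su proposed a hierarchical non-Bayesian learning algorithm and showed that it identifies the true hypothesis despite $F$ Byzantine agents. Their proof represents trimming by random stochastic matrices and studies the limits of their products.

We give a short, self-contained proof without matrices. After a finite time all innovations of the algorithm have the same sign, so the smallest value held by a normal agent can no longer decrease. Counting incoming links then shows that every value diverges. Under the same assumptions, the argument gives more: the limit superior and limit inferior in the original theorem become limits.

## I. Introduction

In non-Bayesian learning [2], agents try to identify an unknown hypothesis by mixing private evidence with the opinions of their neighbors. Su and Vaidya [3] studied this problem when some agents are Byzantine, that is, free to send arbitrary messages. Mclaughlin, Ding, Erdogmus, and Su [1] extended the pairwise rule of [3] to several networks joined by a parameter server. Their Byzantine resilience theorem [1, Theorem 3] says that if $F+1$ of the networks are sufficiently connected and informative, then all normal agents learn the truth, including those in the other networks. That theorem is our subject. The results of [1] on dropped packets concern a different algorithm and are not treated here.

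Inside a network, the proof in [1] imports four results: a stochastic-matrix representation of trimming [4], the convergence of backward products of these matrices [5], a lower bound on entries of the limit [5], and a law of large numbers weighted by the products [3, Lemma 3]. It then rewrites the server's output as a convex combination with enough large weights. For a related rule on one network, Vyavahare, Su, and Vaidya [6] avoid the convergence of the products. They still need the representation, a lower bound on the products, and the weighted law of large numbers.

All of these can be avoided. In each iteration an agent adds the log-likelihood ratio of its *entire* signal history. When the truth is compared with a false hypothesis, this term is either identically zero or tends to $+\infty$. From some time on, therefore, no agent adds anything negative, and it suffices to compare values with their minimum.

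**Contributions.**

- We prove [1, Theorem 3] from two elementary lemmas, the strong law of large numbers, and the second Borel–Cantelli lemma (Appendix A). One argument covers both sampling rules of the server.
- We show that the values of every normal agent diverge along the full sequence of iterations. For agents that rely on the server, [1] obtains this only along a subsequence. A supplement (Appendix B) shows that the divergence is at least quadratic at every normal agent.

## II. System and Threat Models

### A. System Model

There are $M$ disjoint networks $G(\mathcal V_i,\mathcal E_i)$, with $n_i=|\mathcal V_i|$, and a parameter server (PS). Each network is a directed graph without self-loops, and iterations are synchronous. As in the Byzantine analysis of [1], links are fixed and reliable. Different networks communicate only through the PS. It acts at the iterations divisible by an arbitrary fixed integer $\Gamma\ge1$, which we call *fusion rounds*.

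### B. Threat Model

An unknown set $\mathcal A$ of at most $F$ agents is *Byzantine*, and the other agents are *normal*. Byzantine agents know the whole system and may collude. They may send any real numbers, and different numbers to different recipients, including the PS. A missing message is replaced by a default value.

## III. Social Learning Problem

Let $\Theta$ be a finite set of at least two hypotheses, and let $\theta^*\in\Theta$ be the true one. Agent $j$ observes i.i.d. signals $s^j_1,s^j_2,\dots$ with law $\ell_j(\cdot\mid\theta^*)$. It knows the laws $\ell_j(\cdot\mid\theta)$ for $\theta\in\Theta$, and their log-ratios are bounded. Write

$$
\Lambda^j_t(\theta_1,\theta_2)=\sum_{k=1}^t\log\frac{\ell_j(s^j_k\mid\theta_1)}{\ell_j(s^j_k\mid\theta_2)},
\qquad
D_j(\theta)=D_{KL}\big(\ell_j(\cdot\mid\theta^*)\,\|\,\ell_j(\cdot\mid\theta)\big).
$$

Agent $j$ is *informed* about $\theta$ if $D_j(\theta)>0$. Otherwise its laws under $\theta$ and $\theta^*$ coincide.

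## IV. Non-Bayesian Learning: Byzantine Resilience

**Definition 1** ([7]). A *reduced graph* of $G(\mathcal V_i,\mathcal E_i)$ is obtained in two steps. First, delete a candidate fault set of at most $F$ agents, together with their links. Second, at each remaining agent delete $F$ more incoming links, or all of them if fewer remain. A *source component* is a strongly connected component that no link enters from outside.

The next three assumptions are Assumptions 3–5 of [1]. The first two concern a single network.

**Assumption 1.** Every reduced graph has exactly one source component.

**Assumption 2.** For every $\theta\ne\theta^*$, the source component $\mathcal S$ of every reduced graph satisfies $\sum_{j\in\mathcal S}D_j(\theta)\neq0$. Equivalently, $\mathcal S$ contains an agent informed about $\theta$.

Let $\mathcal C$ be the set of networks that satisfy Assumptions 1 and 2.

**Assumption 3.** $|\mathcal C|\ge F+1$.

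We call the agents of these networks *core* agents, and all others *peripheral*. A *panel* is a set of representatives of the following form.

- If $M\ge2F+1$, it consists of one agent from each network.
- If $M\le2F$, it consists of one agent from each network in $\mathcal C$ and $2F+1-|\mathcal C|\ge1$ peripheral agents.

The second rule presupposes that this many peripheral agents exist. If there are no peripheral agents, the PS plays no role. Every panel has at least $2F+1$ members, of which at least $F+1$ are core agents.

To *trim* a list is to discard its $F$ smallest and $F$ largest entries. Nothing survives from a list of length at most $2F$.

> **Algorithm 1** ([1, Algorithm 2]). Run the following separately for each ordered pair $(\theta_1,\theta_2)$ of distinct hypotheses, with $r^j_t=r^j_t(\theta_1,\theta_2)$ and $r^j_0=0$. In iteration $t\ge1$:
>
> 1. Each core agent $j$ sends $r^j_{t-1}$ to its out-neighbors and trims the values it receives. If $u_1,\dots,u_q$ survive, it sets
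> $$r^j_t=\frac{r^j_{t-1}+u_1+\dots+u_q}{q+1}+\Lambda^j_t(\theta_1,\theta_2).$$
> 2. In a fusion round, the PS draws a panel uniformly at random, independently of earlier draws. It trims the values reported by the members and computes the average $w_t$ of the survivors. Each peripheral member $j$ sets $r^j_t=w_t$.
> 3. Every peripheral agent not updated in step 2 keeps its value.

A core member of the panel may report its value from before or after step 1. The proofs cover both conventions.

**Theorem 1.** *Suppose Assumption 3 holds. With probability one, whatever the Byzantine agents do, every normal agent $j$ satisfies*

$$
\lim_{t\to\infty}r^j_t(\theta^*,\theta)=+\infty
\quad\text{and}\quad
\lim_{t\to\infty}r^j_t(\theta,\theta^*)=-\infty
\qquad\text{for all }\theta\ne\theta^*. \tag{1}
$$

*In particular, there is a unique hypothesis $\tilde\theta$, namely $\theta^*$, such that*

$$
\limsup_{t\to\infty}r^j_t(\tilde\theta,\theta)=+\infty
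\quad\text{and}\quad
\liminf_{t\to\infty}r^j_t(\theta,\tilde\theta)=-\infty
\qquad\text{for all }\theta\ne\tilde\theta. \tag{2}
$$

The second assertion is [1, Theorem 3]. It follows from the first, since (1) gives (2) for $\tilde\theta=\theta^*$, while any other $\tilde\theta$ violates (2) at $\theta=\theta^*$.

**Remark 1** (Origin of the ideas). Vaidya, Tseng, and Liang [7] analyzed consensus without innovations using a monotone minimum and propagation through $F+1$ in-neighbors. Lemma 1 below and the degree count in Lemma 2 are their arguments. Examining the set of agents at which propagation fails is familiar from Byzantine broadcast [8]. Mitra, Richards, and Sundaram [9] combined an eventual lower bound with propagation along a sample path, for a different learning rule based on minima and under a different graph condition. The use of Borel–Cantelli for the server's draws comes from [1].

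We add two observations. Cumulative innovations eventually preserve the monotonicity of the minimum, across the whole hierarchy. A single run of favorable panels then raises this minimum permanently.

**Remark 2** (Fault sets). In Definition 1 the deleted set ranges over all candidates. This is the convention of [7], and [1] relies on it to deduce $n_i>3F$. We use candidates other than the actual fault set only to show that an uninformed core agent has at least $2F+1$ in-neighbors. Given that degree bound, the proof needs the assumptions only for the actual fault set. The bound itself is necessary, since an uninformed core agent with fewer in-neighbors discards every message and stays at $0$.

## Appendix A. Proof of Theorem 1

The following two events have probability one, and neither involves the adversary.

- **(E1)** For all $j$ and $\theta\neq\theta^*$, we have $\Lambda^j_t(\theta^*,\theta)/t\to D_j(\theta)$, and $\Lambda^j_t(\theta^*,\theta)=0$ for all $t$ if $D_j(\theta)=0$. The first part is the strong law of large numbers. The second holds because the two laws then coincide.
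- **(E2)** Every finite list of panels is drawn in consecutive fusion rounds infinitely often. This is the second Borel–Cantelli lemma, applied to disjoint blocks of rounds for each of the countably many lists.

Fix an outcome in both events and any behavior of the adversary. The rest of the proof is deterministic.

Fix $\theta\ne\theta^*$. Write $\Lambda^j_t=\Lambda^j_t(\theta^*,\theta)$, and let "informed" refer to this $\theta$. Let $x^j_t$ stand either for $r^j_t(\theta^*,\theta)$ throughout or for $-r^j_t(\theta,\theta^*)$ throughout. Trimming and averaging commute with negation, so in both cases $x$ is an execution of Algorithm 1 with innovations $\Lambda^j_t$. Let $w_t$ denote the server's average in this execution. It suffices to prove that

$$\mu_t:=\min_{j\text{ normal}}x^j_t\longrightarrow+\infty .$$

Let $\Delta$ be the largest number of terms in any average formed by the algorithm.

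**Lemma 1.** *Let $v$ be an average formed by the PS, or by a normal core agent before it adds its innovation. Suppose that all values supplied by normal agents, including the averaging agent's own, are at least $a$.*

*(a) Then $v\ge a$.*

*(b) If, in addition, at least $2F+1$ values are received and $F+1$ of them are at least $b$, then $v\ge a+(b-a)/\Delta$.*

*Proof.* At most $F$ received values lie below $a$, and trimming discards them. Thus every term of the average is at least $a$. In (b), the $(F+1)$-th largest received value survives, is at least $b$, and has weight at least $1/\Delta$. $\square$

**Lemma 2.** *Let $U$ be a nonempty set of uninformed normal agents of a network in $\mathcal C$. Then some $j\in U$ has at least $2F+1$ in-neighbors, of which at least $F+1$ are normal and outside $U$.*

*Proof.* In a finite directed graph, a nonempty set that no link enters contains a source component. So by Assumption 2, in every reduced graph some link enters every nonempty set of uninformed agents.

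If some $j\in U$ had at most $2F$ in-neighbors, we could delete up to $F$ of them and cut the links from the rest. No link would then enter $\{j\}$. If every $j\in U$ had at most $F$ normal in-neighbors outside $U$, we could delete the Byzantine agents and cut the links from those in-neighbors. No link would then enter $U$. Both cases are impossible. $\square$

### 1) Monotonicity of the minimum

By (E1), there is a $T$ such that $\Lambda^j_t\ge0$ for all $j$ and all $t\ge T$. For $t>T$, Lemma 1(a) gives

$$x^j_t\ \ge\ \mu_{t-1}+\Lambda^j_t\ \ge\ \mu_{t-1}\qquad\text{for every normal core agent }j. \tag{3}$$

In a fusion round, all normal reports are therefore at least $\mu_{t-1}$, and Lemma 1(a) gives $w_t\ge\mu_{t-1}$. A normal peripheral agent either keeps its value or adopts $w_t$. Hence $\mu_t$ is nondecreasing for $t\ge T$. In particular, from time $T$ on all normal values are at least $a:=\mu_T$.

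### 2) Convergence in a network in $\mathcal C$

Fix a network in $\mathcal C$. Let $U$ be the set of its normal agents $j$ for which $x^j_t\not\to+\infty$. By (3) and (E1), no agent of $U$ is informed.

Suppose $U\neq\emptyset$, and take $j\in U$ as in Lemma 2. Let $b_t$ be the smallest value sent to $j$ in iteration $t$ by its normal in-neighbors outside $U$. By the definition of $U$, we have $b_t\to+\infty$. For $t>T$, Lemma 1(b) gives

$$x^j_t\ \ge\ a+\frac{b_t-a}{\Delta}\ \longrightarrow\ +\infty,$$

which contradicts $j\in U$. So $x^j_t\to+\infty$ for every normal core agent.

### 3) Convergence at a general agent

If there are no peripheral agents, we are done. Otherwise, call a panel *clean* if all its core members are normal. Every network in $\mathcal C$ has a normal agent, because its reduced graphs are nonempty by Assumption 1. Hence every peripheral agent belongs to some clean panel.

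A clean panel contains at least $F+1$ normal core agents, and the values of these agents tend to $+\infty$. By Lemma 1(b), $w_t\to+\infty$ along the fusion rounds with a clean panel.

Let $B$ be any real number. After some time $t_0\ge T$, all normal core values are at least $B$, and so is $w_t$ whenever the panel is clean. By (E2), after $t_0$ there is a run of consecutive fusion rounds in which the PS draws all the clean panels and no others. During this run every normal peripheral agent has its value replaced at least once, and only by values at least $B$.

Thus $\mu_t\ge B$ at the end of the run, and by monotonicity at all later times. Since $B$ was arbitrary, $\mu_t\to+\infty$. This proves Theorem 1. $\square$

## Appendix B. Rate of Divergence

This appendix is not needed for Theorem 1. In [1, Lemma 2], core agents are shown to diverge quadratically, with a constant whose exponent involves the number of reduced graphs. Our two lemmas give quadratic divergence for all normal agents, with the network size as the exponent. The induction follows the propagation estimate of [7].

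Let $n$ be the largest size of a network in $\mathcal C$. Let $D_{\min}$ be the least positive value of $D_j(\theta)$ over core agents $j$ and hypotheses $\theta$. Put $c=D_{\min}/(2n\Delta^n)$, which does not depend on $\Gamma$.

**Proposition 1.** *Suppose Assumption 3 holds. With probability one, for every normal agent $j$ and every $\theta\ne\theta^*$,*

$$\liminf_{t\to\infty}\frac{r^j_t(\theta^*,\theta)}{t^2}\ge c
\qquad\text{and}\qquad
\limsup_{t\to\infty}\frac{r^j_t(\theta,\theta^*)}{t^2}\le-c .$$

*Proof.* Keep the notation of Appendix A. Fix $0<\varepsilon<D_{\min}$, and enlarge $T$ so that $\Lambda^j_t\ge\varepsilon t$ for all informed core agents and all $t\ge T$. Let $y_t$ be the minimum of $x^j_t$ over normal core agents. Core agents listen only to core agents, so Lemma 1(a) shows that $y_t$ is nondecreasing for $t\ge T$.

List the normal agents of a network in $\mathcal C$ as $j_1,j_2,\dots$, starting with the informed ones. Continue by repeatedly appending the agent that Lemma 2 provides for the set not yet listed. We claim that

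$$x^{j_k}_t\ge y_s+\varepsilon s\,\Delta^{1-k}\qquad\text{for } s\ge T\text{ and }t\ge s+k .$$

If $j_k$ is informed, this follows from Lemma 1(a). Otherwise $j_k$ has $F+1$ in-neighbors earlier in the list. By induction their values at time $t-1$ are at least $y_s+\varepsilon s\Delta^{2-k}$, and Lemma 1(b), with lower bound $y_s$, gives the claim.

It follows that $y_{s+n}\ge y_s+\varepsilon s\Delta^{1-n}$. Summing over $s=T,T+n,\dots$, using monotonicity, and letting $\varepsilon\uparrow D_{\min}$, we obtain

$$\liminf_{t\to\infty}\frac{y_t}{t^2}\ \ge\ \frac{D_{\min}\,\Delta^{1-n}}{2n}=c\Delta. \tag{4}$$

This settles the core agents. If there are peripheral agents, let $K$ be the number of clean panels, and cut the fusion rounds into consecutive blocks of $K$ rounds. Call a block *good* if every clean panel is drawn in it. Blocks are good independently, with a common probability $p>0$.

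Let $\tau_k$ be the last fusion round of the $k$-th good block. By the strong law, $\tau_k/k\to K\Gamma/p$, and hence $\tau_{k+1}/\tau_k\to1$. Almost surely this holds for all of the finitely many choices of $\mathcal A$.

For large $k$, every normal core report in the $k$-th good block is at least $y_{\tau_k-K\Gamma}$. As in part 3 of Appendix A, Lemma 1(b) and monotonicity give

$$\mu_t\ \ge\ \mu_{\tau_k}\ \ge\ a+\frac{y_{\tau_k-K\Gamma}-a}{\Delta}\qquad\text{for }\tau_k\le t<\tau_{k+1}.$$

Dividing by $t^2$ and using (4) yields $\liminf_{t\to\infty}\mu_t/t^2\ge c$. $\square$
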